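# THE NUMBER OF MULTIPLIERS IN UNCONSTRAINED LAGRANGIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian obtained the Karush-Kuhn-Tucker points of a program with $n$ variables and $m$ inequalities from $n+m$ equations in $n+m$ unknowns. We determine how far the number of unknowns can be lowered for Lagrangians $f(x)+P(g(x),y)$. Here $P$ is twice continuously differentiable and independent of $f$ and $g$, and the unconstrained stationary points must give exactly the Karush-Kuhn-Tucker points of every program, degenerate or not.

The least dimension of $y$ is $\min\{m,n+1\}$. It is attained by an infinitely differentiable $P$ whose multiplier method converges locally at regular solutions with factor $c/\alpha$, where $\alpha$ is the penalty parameter. No reduction below $m$ is possible if $y$ is a function of the Lagrange multiplier and regular solutions are nonsingular, or if $n\ge2$ and $P$ is concave in $y$.

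For a matrix inequality of order $m$ with $2\le n<m(m+1)/2$, the least dimension is $\rho m-\rho(\rho-1)/2+1$, where $\rho$ is the largest integer with $\rho(\rho+1)/2<n$. The same convergence is obtained at this dimension when $n$ is not a triangular number. For triangular $n$, requiring $y$ to vary continuously at regular solutions can nearly double the dimension.

---

We consider the problem

$$\underset{x}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g(x)\le0 \tag{1}$$

where $f:R^n\to R$ and $g:R^n\to E$ are twice continuously differentiable. In the *vector case* $E=R^m$. In the *matrix case* $E$ is the space of real symmetric $m\times m$ matrices with the semidefinite order. We regard vectors as diagonal matrices, so that products, ranks and the scalar product $\langle s,u\rangle=\operatorname{tr}(su)$ make sense in both cases. We put $N=\dim E$ and write $E(V)$ for the elements of $E$ whose range lies in a subspace $V$ of $R^m$. The superscripts $*$ and $+$ denote the adjoint and the pseudoinverse.

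Call $(s,u)$ *complementary* if $s\le0$, $u\ge0$ and $\langle s,u\rangle=0$, in which case $su=0$. A point $x$ is a Karush-Kuhn-Tucker (KKT) point with multiplier $u$ if

$$\nabla f(x)+\nabla g(x)^*u=0,\qquad (g(x),u)\ \text{is complementary}. \tag{2}$$

Let $(\bar x,\bar u)$ satisfy (2), let $\bar s=g(\bar x)$, and let $W$ be the Hessian of $f+\langle\bar u,g\rangle$ at $\bar x$. We call $\bar x$ *regular* if

$$\begin{array}{ll}
\text{(a)}&\bar u-\bar s>0\\
\text{(b)}&\nabla g(\bar x)^*\text{ is one-to-one on }E(\ker\bar s)\\
\text{(c)}&\xi^TW\xi-2\operatorname{tr}(\bar uh\bar s^+h)>0\text{ whenever }\xi\ne0\text{ and }h=\nabla g(\bar x)\xi\perp E(\ker\bar s).
\end{array}\tag{3}$$

These are the usual conditions of strict complementarity, nondegeneracy and second order sufficiency [17]. By (3b) the multiplier is unique. In the vector case the trace term vanishes and (3) is condition (14) of [11].

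Rockafellar's augmented Lagrangian [16] turns (2) into equations, but these are not everywhere differentiable. In 1975 Mangasarian [11] gave differentiable systems of $n+m$ equations and an algorithm with error $(c/\alpha)^i$ at step $i$. He observed that $n+m$ can greatly exceed $n$. He also asked for a system of this kind that is the gradient of a Lagrangian.

Twice differentiable Lagrangians were studied in [12,4,10], and Lagrangians for matrix inequalities in [13,18,6]. All of these carry $N$ multipliers. In 1979 Glad and Polak [7] replaced the multipliers by functions of $x$, which are built from $\nabla f$ and $\nabla g$ and require linear independence. In 2003 Burer and Monteiro [2] shortened matrix unknowns by low-rank factorization, using the rank bound of Barvinok and Pataki [1,15]. Like squared slack variables [3], this can create stationary points that violate (2). We know of no earlier determination of the number of multipliers that an equivalent system must have.

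The systems of [11] all have the form

$$F(x,y)=\begin{bmatrix}\nabla f(x)+\nabla g(x)^*U(g(x),y)\\ H(g(x),y)\end{bmatrix}=0 \tag{4}$$

where $U:E\times R^k\to E$ and $H:E\times R^k\to R^k$. We allow $U$ and $H$ to depend on $n$, $m$ and a parameter $\alpha>0$, but not on $f$ or $g$. We say that (4) has $k$ *multipliers*. It is *exact* if, for all $f$ and $g$, a point $x$ is a KKT point if and only if $F(x,y)=0$ for some $y$. If $U$ and $H$ are the partial gradients of a function $P(s,y)$, then $F=\nabla L$ for the *Lagrangian*

$$L(x,y)=f(x)+P(g(x),y), \tag{5}$$

and the method of multipliers near a solution $\bar x$ is the following.

### 1 ALGORITHM

Step 1: Let $x^{i+1}$ be the local minimizer of $L(\cdot,y^i)$ near $\bar x$.

Step 2: Put $y^{i+1}=y^i+\alpha\nabla_yL(x^{i+1},y^i)$.

We seek Lagrangians with the following properties.

**(6a)** $P$ is infinitely differentiable on $E\times R^k$.

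**(6b)** The system $F=\nabla L=0$ is exact for every $\alpha>0$.

**(6c)** For each regular $\bar x$ there is just one $\bar y$ with $F(\bar x,\bar y)=0$. For fixed $\alpha$ it is a continuous function of $(g(\bar x),\bar u)$.

**(6d)** For each regular $\bar x$ there is a constant $c$ such that, for all large $\alpha$, $\nabla^2L(\bar x,\bar y)$ is nonsingular, $\nabla_{xx}L(\bar x,\bar y)$ is positive definite, and Algorithm 1 satisfies
$$\|(x^{i+1}-\bar x,\ y^{i+1}-\bar y)\|\le\frac c\alpha\|y^i-\bar y\|$$
for $y^0$ in a neighborhood of $\bar y$, which may depend on $\alpha$.

Let $d_j=jm-j(j-1)/2$, the dimension of the manifold of symmetric matrices of rank $j$. Let $\rho$ be the largest integer with $\rho(\rho+1)/2<n$. We shall prove that the least number of multipliers in an exact Lagrangian with $P\in C^2$ is

$$\begin{cases}\min\{m,n+1\}&\text{in the vector case,}\\ d_\rho+1&\text{in the matrix case with }2\le n<N.\end{cases}\tag{7}$$

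Theorem 3 gives the lower bounds, and Theorems 6, 7 and 8 attain them. All of (6) is obtained at these values, except in the matrix case with triangular $n$. Theorem 9 shows that this exception cannot be removed. Theorem 4 shows that the count $n+m$ of [11] is optimal under the requirements made there.

We start with two consequences of exactness. Throughout, $Y=\{y\mid H(0,y)=0\}$.

### 2 LEMMA

Let (4) be exact.

(a) If $H(s,y)=0$, then $(s,U(s,y))$ is complementary.

(b) If $u\ge0$ has range $V$ and $\dim E(V)<n$, then $u\in U(0,Y)$.

**Proof**

(a) Put $u=U(s,y)$. For any $h\in E$ take $g(x)=s+x_1h$ and $f(x)=\frac12\|x\|^2-\langle u,h\rangle x_1$. Then $F(0,y)=0$, so the origin is a KKT point. Hence $s\le0$, and $\langle u,h\rangle=\langle u',h\rangle$ for some $u'$ in the closed convex cone $\{u'\ge0\mid\langle s,u'\rangle=0\}$. No $h$ strictly separates $u$ from this cone, so $u$ belongs to it.

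(b) Let $h_1,\dots,h_j$ be a basis of $E(V)$, and let $h_{j+1}$ be the orthogonal projector on $V^\perp$. Take $g(x)=\sum_{i\le j+1}x_ih_i$ and $f(x)=\frac12\|x\|^2-\langle u,g(x)\rangle$. The origin is a KKT point, and each of its multipliers $u'$ satisfies $\langle u'-u,h_i\rangle=0$ for all $i$. The last of these equations and $u'\ge0$ give $u'\in E(V)$. The others then give $u'=u$. By exactness $F(0,y)=0$ for some $y$, and by (a) $U(0,y)$ is a multiplier. $\square$

### 3 THEOREM

(Lower bounds) An exact Lagrangian with $P\in C^2$ has $k\ge\min\{m,n+1\}$ in the vector case, and $k\ge d_\rho+1$ in the matrix case with $2\le n<N$.

**Proof**

Put $q=\min\{m,n\}$ in the vector case and $q=d_\rho$ in the matrix case. In both cases the assertion is $k\ge\min\{N,q+1\}$.

We first find a linear map $\Lambda:E\to R^q$ for which $\Lambda U(0,Y)$ has an interior point. In the vector case take $g(x)=(x_1,\dots,x_q,0,\dots,0)$ and $f(x)=\frac12\|x\|^2-\sum_{i\le q}t_ix_i$ with $t\ge0$. The origin is a KKT point, so the first $q$ components of $U(0,y)$ equal $t$ for some $y\in Y$. Let $\Lambda$ select these components. In the matrix case Lemma 2(b) shows that $U(0,Y)$ contains the $q$-dimensional manifold of positive semidefinite matrices of rank $\rho$. Let $\Lambda$ be the orthogonal projection on one of its tangent spaces.

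Suppose now that $k\le q$ and $k<N$. Sard's theorem applies to the $C^1$ map $\Lambda U(0,\cdot):R^k\to R^q$. It says that the points where the derivative has rank less than $q$ have an image of measure zero. Hence $k=q$, and $\nabla_yU(0,y)$ has rank $k$ at some $y\in Y$.

By the symmetry of $\nabla^2P$, the derivative $\nabla_sH(0,y)$ also has rank $k$. Since $k<N$, the implicit function theorem gives a $C^1$ curve $s(t)$, $|t|<1$, with
$$s(0)=0,\qquad s'(0)\ne0,\qquad H(s(t),y)=0.$$
By Lemma 2(a), $s(t)\le0$ for both signs of $t$. Thus $s'(0)\le0$ and $s'(0)\ge0$, a contradiction. $\square$

In [11] the unknown $y$ is a one-to-one function of the multiplier $u$, and in [16] the Lagrangian is concave in $y$. Each of these features is an obstacle to any saving.

### 4 THEOREM

(Systems that need all $N$ multipliers) Let (4) be exact. Then $k\ge N$ under either of the following assumptions.

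(a) $U$ and $H$ are $C^1$, the Jacobian $\nabla F$ is nonsingular at every zero $(\bar x,\bar y)$ with $\bar x$ regular, and there is a $y_0$ such that $H(s,y)=0$ and $U(s,y)=0$ together imply $y=y_0$.

(b) $n\ge2$ and $F=\nabla L$, where $P$ is $C^1$ and concave in $y$.

**Proof**

(a) Define $\Psi(s,y)=(s+U(s,y),H(s,y))$, a map of $E\times R^k$ into itself. Suppose $\Psi(s,y)=(p,0)$ and put $u=U(s,y)$. By Lemma 2(a), $\|u\|^2=\langle u,p\rangle$ and $\|s\|^2=\langle s,p\rangle$. Hence

$$p\le0\ \Rightarrow\ (s,y)=(p,y_0),\qquad\quad p\ge0\ \Rightarrow\ s=0,\ U(0,y)=p. \tag{8}$$

For $p<0$, the problem with $f=\frac12\|x\|^2$ and $g\equiv p$ has a regular KKT point at the origin. It follows that $H(p,y_0)=0$, $U(p,y_0)=0$, and $\nabla_yH(p,y_0)$ is nonsingular. As this holds for all $p<0$,
$$\nabla\Psi(p,y_0)=\begin{bmatrix}I&\nabla_yU(p,y_0)\\0&\nabla_yH(p,y_0)\end{bmatrix}$$
is nonsingular.

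Let $\Omega$ be the open unit ball about $(0,y_0)$. By (8), $\Psi$ has no zero on its boundary. The Brouwer degree $\deg(\Psi,\Omega,(p,0))$ is therefore constant for small $p$ [14, Chapter 6]. For small $p<0$ there is one preimage and it is nonsingular, so the degree is $\pm1$. Thus $\Psi=(p,0)$ is solvable for all small $p>0$. By (8) the image of the $C^1$ map $U(0,\cdot):R^k\to E$ has an interior point, whence $k\ge N$.

(b) The set $Y$ consists of the maximizers of $P(0,\cdot)$. It is convex, and $P(0,\cdot)$ is constant on it. For each $h\in E$ the function
$$\langle U(0,y),h\rangle=\lim_{t\downarrow0}\frac{P(th,y)-P(0,y)}{t}$$
is consequently concave on $Y$. Replacing $h$ by $-h$ shows that it is affine. So $U(0,Y)$ lies in an affine set of dimension at most $k$. By Lemma 2(b) it contains $0$ and every $u\ge0$ of rank one, and these span $E$. $\square$

We turn to the constructions. Their convergence rests on the next lemma, which takes the place of Theorems 6 and 8 of [11].

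### 5 LEMMA

Let $A:E\to R^k$, $B:R^n\to E$ and $D:E\to E$ be linear and independent of $\alpha$. Let $D$ be self-adjoint and positive semidefinite, and let $M=A^*A+\alpha D$ be positive definite for $\alpha>0$. Assume that $B^*$ is one-to-one on $\ker D$, and that $\xi^T(W+B^*D^+B)\xi>0$ whenever $\xi\ne0$ and $B\xi\perp\ker D$. If $L$ is $C^2$ and for all large $\alpha$ has a stationary point $(\bar x,\bar y)$ with

$$\nabla^2L(\bar x,\bar y)=\begin{bmatrix}W+\alpha B^*M^{-1}B&B^*M^{-1}A^*\\ AM^{-1}B&(AM^{-1}A^*-I)/\alpha\end{bmatrix}, \tag{9}$$

then the conclusions of (6d) hold.

**Proof**

With $\varepsilon=(1+\|A\|^2)/\alpha$ we have $\alpha M^{-1}\ge(\varepsilon I+D)^{-1}$. For each unit vector $\xi$, the number
$$\xi^TW\xi+\langle B\xi,(\varepsilon I+D)^{-1}B\xi\rangle$$
increases to a positive or infinite limit as $\varepsilon\downarrow0$. By compactness of the unit sphere, $\nabla_{xx}L(\bar x,\bar y)$ is positive definite for large $\alpha$. The implicit function theorem gives a $C^1$ local minimizer $x(y)$ near $\bar x$. The algorithm iterates the map $G(y)=y+\alpha\nabla_yL(x(y),y)$.

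The operator $K=\begin{bmatrix}W&B^*\\B&-D\end{bmatrix}$ is nonsingular. Indeed, $K(\xi,\zeta)=0$ gives $B\xi=D\zeta$ and $\xi^T(W+B^*D^+B)\xi=0$. Hence $\xi=0$, and then $D\zeta=0$ and $B^*\zeta=0$ give $\zeta=0$.

For $\delta\in R^k$ put $\xi=\nabla x(\bar y)\delta$, $\delta'=\nabla G(\bar y)\delta$ and $\zeta=M^{-1}(A^*\delta+\alpha B\xi)$. From (9),
$$\delta'=A\zeta,\qquad K(\xi,\zeta)=\bigl(0,\ A^*(\delta'-\delta)/\alpha\bigr).$$
Thus $\|(\xi,\delta')\|\le(c_0/\alpha)\|\delta'-\delta\|$, where $c_0=(1+\|A\|)^2\|K^{-1}\|$. For $\alpha>3c_0$ this gives $\|(\xi,\delta')\|\le(2c_0/\alpha)\|\delta\|$. The estimate in (6d) follows near $\bar y$ with $c=3c_0$. Finally, the Schur complement of $\nabla_{xx}L$ in (9) is $(\nabla G(\bar y)-I)/\alpha$, which is nonsingular. $\square$

Fix a $C^\infty$ function $\eta$ with $\eta=0$ on $(-\infty,0]$, $\eta'>0$ on $(0,1)$ and $\eta=1$ on $[1,\infty)$. Put $\lambda(t)=\int_0^t\eta$. For $s\in E$ we define $\eta(s)$ by applying $\eta$ to the eigenvalues. This is a $C^\infty$ function of $s$, since locally it is an integral of $e^{its}$ against a rapidly decreasing function of $t$. We shall repeatedly use the fact that a nonnegative differentiable function has zero gradient at its zeros.

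### 6 THEOREM

($m$ multipliers) In the vector case let
$$\varphi(\sigma,t)=\sigma\eta(\sigma+2t)-t\eta(-\sigma-2t)+\eta(\sigma)\eta(-t)-\eta(-\sigma)\eta(t),$$
$$p(\sigma,t)=\int_0^t\varphi(\sigma,\tau)\,d\tau,\qquad P(s,y)=\alpha^{-3}\sum_{j=1}^mp(\alpha^2s_j,\alpha y_j).$$
Then (6) holds with $k=m$, and at stationary points $y$ is a one-to-one function of the multiplier.

**Proof**

We have $\varphi>0$ when $\sigma>0>t$, and $\varphi<0$ when $\sigma<0<t$. If $\sigma,t\ge0$ then $\varphi=\sigma\eta(\sigma+2t)$. If $\sigma,t\le0$ then $\varphi=-t\eta(-\sigma-2t)$. So $\varphi$ vanishes exactly at the complementary pairs.

Also $p(\sigma,0)=0$, and $p_\sigma(0,t)=\lambda(2t)/2$ for $t\ge0$. Hence $H(s,y)=0$ if and only if $(s,y)$ is complementary, and then $U_j=\lambda(2\alpha y_j)/(2\alpha)$. Since $\lambda$ is a homeomorphism of $[0,\infty)$, we obtain (6a), (6b), (6c) and the last assertion.

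The derivatives $(p_{\sigma\sigma},p_{\sigma t},p_{tt})$ equal $(1,1,0)$ at $(0,t)$ for $t\ge\frac12$. They equal $(0,0,-1)$ at $(\sigma,0)$ for $\sigma\le-1$. At a regular point we have $\bar y\ge\bar u$, so for large $\alpha$ each index falls under one of these two cases. Thus (9) holds with $A$ the projector on the active coordinates, $D=I-A$ and $B=A\nabla g(\bar x)$. Lemma 5 applies by (3). $\square$

This settles the vector case for $m\le n$. It also bears on Proposal 10 of [11]. Read literally, that proposal keeps $U_j=\phi(\alpha s_j+y_j)_+$ and $H_j=\theta(|\alpha s_j+y_j|)-\theta(-\alpha s_j)-\theta(y_j)$, with $\theta$ strictly increasing and $C^1$. It then has no solution. Where $\alpha s_j+y_j<0$, symmetry of the Jacobian requires $\theta'(-\alpha s_j-y_j)=\theta'(-\alpha s_j)$, so $\theta$ is linear and $H$ is not differentiable. Once that form is dropped, Theorem 6 supplies a differentiable gradient system with the desired rate.

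From now on let $n<N$. In the vector case put $r=q=n$. In the matrix case let $r$ be the largest integer with $r(r+1)/2\le n$, and put $q=d_r$. In both cases $r<m$. We need three facts.

**(i)** If $u$ is a multiplier of least rank at $x$, with range $V$, then $\nabla g(x)^*$ is one-to-one on $E(V)$. Otherwise we could move $u$ along a null direction in $E(V)$ until its rank drops. In particular $\operatorname{rank}u\le r$. This is the argument of Carathéodory and of [1,15].

**(ii)** There is a linear map $A:E\to R^q$ that annihilates no nonzero element of rank at most $r$. In the vector case a Vandermonde matrix will do. In the matrix case the unit matrices of rank at most $r$ form a semialgebraic set of dimension $q-1$. Annihilating one of them imposes $q$ independent linear conditions on $A$, so almost every $A$ will do.

**(iii)** There are smooth functions $Q_\ell(s,w)$, $\ell=2,3,\dots$, which are quadratic forms in $w\in R^q$, are nonpositive for $s\le0$, and have the following property. For each $u\ge0$ of rank at most $r$, we have $Q_\ell(\cdot,w)=\langle\cdot,u\rangle$ for some $\ell$ and $w$. In the vector case take $Q_\ell=\sum_iw_i^2s_{j_i}$, where $(j_1,\dots,j_n)$ runs through all $n$-tuples of indices as $\ell$ varies. In the matrix case take $Q_\ell=\operatorname{tr}(\hat w^Ts\hat w)$, where $\hat w$ is the lower trapezoidal $m\times r$ matrix with entries $w$.

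Let $T(s)$ be the self-adjoint operator $z\mapsto(sz+zs)/2$ on $E$. In an eigenbasis of $s$ it multiplies $z_{ij}$ by $(s_i+s_j)/2$. So for $s\le0$ the operator $-T(s)$ is positive semidefinite with kernel $E(\ker s)$. For $y=(w,v)\in R^q\times R$ define

$$\begin{gathered}
M=A^*A-\alpha T(s),\qquad \kappa=\eta(\det M),\qquad z=\kappa M^{-1}A^*w,\\
Q=\tfrac12\bigl(w^TAz-\kappa\|w\|^2\bigr),\qquad a=\operatorname{tr}\eta(\alpha(s-z)),\qquad b=\det\eta(\alpha(z-s)),\\
\Gamma=Q-va-\tfrac12v^2b,\qquad \omega=\operatorname{tr}\eta(s)+\kappa.
\end{gathered}$$

Here $\kappa M^{-1}$ means $(\eta(\det M)/\det M)\operatorname{adj}M$, which extends smoothly by zero to singular $M$. Finally let

$$\alpha P=\eta(2-v)\,(2+\arctan\Gamma)-\lambda(v-1)\,\omega+\sum_{\ell\ge2}\eta'(v-\ell)\,Q_\ell(s,w). \tag{10}$$

Where $M$ is positive definite and $\kappa=1$, the function $Q$ is the maximum over $\zeta\in E$ of $\frac12(\alpha\langle s,\zeta^2\rangle-\|A\zeta-w\|^2)$. It combines squared multipliers, as in [4], with the quadratic regularization behind [16], applied only to the short vector $A\zeta$. The variable $v$ removes stationary points with wrong signs. Its values $v\ge2$ serve the degenerate points.

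### 7 THEOREM

($q+1$ multipliers) For $n<N$ the Lagrangian given by (10) satisfies (6). It has $n+1$ multipliers in the vector case and $d_r+1$ in the matrix case.

**Proof**

The sum in (10) is locally finite, so (6a) holds. We first show that $\nabla_yP(s,y)=0$ implies that $(s,U)$ is complementary, where $U=\nabla_sP(s,y)$.

*Case I: $v\le1$.* Here $\alpha\nabla P=\nabla\Gamma/(1+\Gamma^2)$. We have $a\ge0$, $b\ge0$ and $ab=0$ everywhere. Hence $\partial\Gamma/\partial v=-a-vb$ vanishes if and only if $a=0$ and $vb=0$. At such a point $z-s\ge0$, and $\Gamma$ and $Q$ have the same value and the same gradient in $(s,w)$.

If $\kappa=0$, then $z=0$ and so $s\le0$. Moreover $Q$ is a polynomial times the nonnegative function $\eta(\det M)/\det M$, which vanishes here. Thus $U=0$.

If $\kappa>0$, put $\zeta=z/\kappa$, so that $M\zeta=A^*w$. Then $\nabla_wQ=\kappa(A\zeta-w)$ vanishes if and only if $A\zeta=w$. In that event $Q=0$ and $T(s)\zeta=0$, and differentiation of $M^{-1}$ gives $U=\kappa\zeta^2/2$.

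The relations $sz+zs=0$ and $z-s\ge0$ imply that $(s,z)$ is complementary, as in [19]. Indeed, $z$ commutes with $(z-s)^2=z^2+s^2$, hence with its nonnegative square root $z-s$, hence with $s$. In a common eigenbasis $s_jz_j=0$ and $z_j\ge s_j$, so $z_j\ge0\ge s_j$. Therefore $(s,U)$ is complementary and

$$w=A(2U/\kappa)^{1/2}. \tag{11}$$

*Case II: $1<v<2$.* This cannot occur, because
$$\alpha\frac{\partial P}{\partial v}=-\eta'(2-v)(2+\arctan\Gamma)-\eta(2-v)\frac{a+vb}{1+\Gamma^2}-\eta(v-1)\,\omega<0.$$

*Case III: $v\ge2$.* Let $\ell$ be the integer part of $v$. Only the terms $-\lambda(v-1)\omega$ and $\eta'(v-\ell)Q_\ell$ contribute to $\alpha\nabla P$. From $w^T\nabla_wP=0$ we get $\eta'(v-\ell)Q_\ell=0$. Since $\eta'\ge0$, also $\eta''(v-\ell)Q_\ell=0$. Then $\partial P/\partial v=0$ gives $\omega=0$, so that $s\le0$, $\kappa=0$ and $\nabla\omega=0$.

Thus $\alpha U$ is the gradient of $\eta'(v-\ell)Q_\ell(\cdot,w)$ at $s$. This function attains its maximum over the cone $\{s'\le0\}$ at $s$. So $U$ is normal to the cone at $s$, which means that $(s,U)$ is complementary.

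Every stationary point of $L$ therefore yields a KKT point. Conversely, let $x$ be a KKT point, let $s=g(x)$, and let $u$ be a multiplier of rank at most $r$.

If $\kappa(s)>0$, take $\zeta=(2u/\kappa)^{1/2}$, $w=A\zeta$ and $v=0$. Then $M\zeta=A^*w$ and $a=0$. The computations of Case I give $\nabla_yP=0$ and $U=u$.

If $\kappa(s)=0$, then $\omega(s)=0$. By (iii) choose $\ell$ and $w$ with $\eta'(\frac12)Q_\ell(\cdot,w)=\alpha\langle\cdot,u\rangle$, and take $v=\ell+\frac12$. Now $Q_\ell(s,w)=0$, so $w$ maximizes $Q_\ell(s,\cdot)$. Again $\nabla_yP=0$ and $U=u$. This proves (6b).

Let $\bar x$ be regular and put $D=-T(\bar s)$. By (3b), $\dim\ker\bar s\le r<m$. Hence $D\ne0$, and by (ii) $M=A^*A+\alpha D$ is positive definite. So $\kappa>0$ and only Case I can occur. There $U=\bar u$, and (11) determines $w$. By (3a) we have $b>0$, so $v=0$. This proves (6c).

Since $D\ne0$, we have $\det M\to\infty$ as $\alpha\to\infty$. For large $\alpha$ it follows that $z$ takes the value $\bar z=(2\bar u)^{1/2}$ at $(\bar s,\bar y)$, and that $\kappa=1$, $a=0$, $b=1$ nearby. Also $\Gamma=0$ at that point, and $\arctan t=t+O(t^3)$. So the Hessian there may be computed from $f+(Q-\frac12v^2)/\alpha$, whose gradient is
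$$\Bigl(\nabla f+\tfrac12\nabla g^*z^2,\ \ (Az-w)/\alpha,\ \ -v/\alpha\Bigr).$$
Differentiating $Mz=A^*w$ gives $M\,dz=A^*dw+\alpha B\,dx$, where $B=T(\bar z)\nabla g(\bar x)$. This yields (9), with a zero row appended to $A$.

It remains to check the assumptions of Lemma 5. By (3a), $T(\bar z)$ maps $\ker D=E(\ker\bar s)$ onto itself, so (3b) makes $B^*$ one-to-one there. For the same reason, $B\xi\perp\ker D$ if and only if $h=\nabla g(\bar x)\xi\perp\ker D$. In a common eigenbasis of $\bar s$ and $\bar u$,
$$\langle B\xi,D^+B\xi\rangle=\sum_{\bar u_i>0,\ \bar s_j<0}\frac{2\bar u_ih_{ij}^2}{|\bar s_j|}=-2\operatorname{tr}(\bar uh\bar s^+h).$$
The remaining assumption is thus (3c), and (6d) follows. $\square$

### REMARKS

(a) At degenerate points, (10) represents the zero multiplier by many values of $y$. Theorem 4(a) shows that some such ambiguity is unavoidable when $k<N$.

(b) The saving is in the number of unknowns. Evaluating (10) still involves every constraint. We claim neither convexity of $L(\cdot,y)$ nor global convergence.

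(c) Theorems 3 and 4 use exactness at degenerate points, and concern only systems of the form (4). They do not apply to multiplier functions such as those of [7].

We have now proved (7) in the vector case, and in the matrix case when $r=\rho$. There remain the triangular numbers $n=r(r+1)/2$, for which $\rho=r-1$. Multipliers of rank $r$ may then be needed, but they can be perturbed into countably many families with $n$ parameters each.

### 8 THEOREM

(Triangular $n$) In the matrix case let $2\le n=r(r+1)/2<N$. There is an exact Lagrangian with $P\in C^\infty$ and $d_{r-1}+1$ multipliers.

**Proof**

Since $1\le\rho\le m-2$, we have $d_\rho=\rho(\rho+1)/2+\rho(m-\rho)\ge n$. For $w\in R^{d_\rho}$ let $Q_0=\operatorname{tr}(\hat w^Ts\hat w)$, with $\hat w$ lower trapezoidal of size $m\times\rho$. As $\ell$ runs through the nonzero integers, let $Q_\ell$ run through the countably many functions
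$$\sum_{i=1}^nw_i^2\,e_i(s)^Ts\,e_i(s),$$
where the $e_i:E\to R^m$ are polynomial maps with rational coefficients. Put
$$P=-v\operatorname{tr}\eta(s)+\sum_\ell\eta'(v-\ell)Q_\ell(s,w).$$
Each $Q_\ell$ is a quadratic form in $w$ and is nonpositive for $s\le0$. The argument of Case III therefore shows that stationary points yield KKT points.

Conversely, let $x$ be a KKT point and $s=g(x)$. As in the preceding proof, it suffices to find $\ell$ and $w$ such that $Q_\ell(s,w)=0$ and $\nabla_sQ_\ell(s,w)$ is a multiplier. We then rescale $w$ and take $v=\ell+\frac12$.

Let $u$ be a multiplier of least rank, with range $V$. If its rank is at most $\rho$, take $\ell=0$. Otherwise $\dim E(V)=n$, and by (i) $\nabla g(x)^*$ maps $E(V)$ bijectively onto $R^n$. Choose a basis of $E(V)$ of the form $c_ic_i^T$. Its sum is positive definite on $V$. After applying a linear automorphism of $V$ to the $c_i$, we may assume that the sum is $u$. Then $-\nabla f(x)$ has positive coordinates in the basis $\nabla g(x)^*(c_ic_i^T)$ of $R^n$. This remains true if the $c_i$ are moved slightly within $\ker s$.

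If $\dim\ker s=j+1$, the coefficient of $t^j$ in $\operatorname{adj}(s+tI)$ is a nonzero multiple of the projector on $\ker s$. Its entries are integer polynomials in those of $s$. Applying it to rational vectors, we see that the values $e(s)$ that lie in $\ker s$ are dense there. Hence some multiplier has the form $\sum_iw_i^2e_i(s)e_i(s)^T$ with $s\,e_i(s)=0$. For the corresponding $\ell$ this multiplier equals $\nabla_sQ_\ell(s,w)$, and $Q_\ell(s,w)=0$. $\square$

This completes the proof of (7). The last construction gives up (6c), and we show now that the loss can be forced. Let $\Delta(m,r)$ be the degree of the complex projective variety of symmetric $m\times m$ matrices of rank at most $r$, computed in [9]. The use of its parity to find real matrices of low rank comes from [5].

### 9 THEOREM

(The cost of continuity) In the matrix case let $n=r(r+1)/2<N$, and let $\Delta(m,r)$ be odd. Then every exact system (4) that satisfies (6c) has $k\ge d_r$.

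In particular, let $n=3$ and $m=2^j+1$ with $j\ge1$. Then $m+1$ multipliers suffice for a smooth exact Lagrangian, but at least $2m-1$ are needed if (6c) is also required.

**Proof**

Let $V$ be an $r$-dimensional subspace with orthogonal projector $\pi_V$, and let $u\in E(V)$ be positive definite on $V$. Take a basis $h_1,\dots,h_n$ of $E(V)$ and put
$$g(x)=\pi_V-I+\sum_ix_ih_i,\qquad f(x)=\tfrac12\|x\|^2-\langle u,g(x)\rangle.$$
The origin is regular, with multiplier $u$. By (6c) and Lemma 2(a) there is a continuous function $y(V,u)$ with $U(\pi_V-I,y(V,u))=u$.

On $X=\{(V,z)\mid z\in E(V),\ \|z\|=\frac12\}$ define
$$\chi(V,z)=y(V,\pi_V+z)-y(V,\pi_V-z).$$
This map is continuous, odd in $z$ and nowhere zero. Identifying $z$ with $-z$ gives a closed manifold $X/\pm$ of dimension $r(m-r)+n-1=d_r-1$. Odd maps from $X$ to $R^{d_r-1}$ are the sections of a vector bundle of rank $d_r-1$ over it.

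Suppose $k<d_r$. Then $\chi$, padded with zeros, is a section without zeros. By the homotopy invariance of intersection numbers modulo 2 [8, Chapter 2], every section transversal to the zero section has an even number of zeros.

Now take a generic real linear map $\Lambda:E\to R^{d_r-1}$. The section $\Lambda z$ is transversal by the parametric transversality theorem. The complex projective kernel of $\Lambda$ contains exactly $\Delta(m,r)$ points of rank $r$ and none of lower rank. The nonreal points occur in conjugate pairs. Each real point determines its range $V$, and so corresponds to exactly one zero of the section. The number of zeros is therefore odd, a contradiction.

For $r=2$, the map $(c_1,c_2)\mapsto c_1c_2^T+c_2c_1^T$ takes the product of two projective spaces of dimension $m-1$ onto the variety, and is generically two-to-one. Hence $\Delta(m,2)=\frac12\binom{2m-2}{m-1}$, which is odd when $m-1$ is a power of two. Since $d_2=2m-1$ and $d_1+1=m+1$, the last assertion follows with Theorem 8. $\square$

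One question about the properties (6) is left open by these results.

### 10 PROPOSAL

In the matrix case with $2\le n=r(r+1)/2<N$, determine the least number of multipliers compatible with all of (6). It lies between $d_{r-1}+1$ and $d_r+1$, and it is $d_r$ or $d_r+1$ when $\Delta(m,r)$ is odd.
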